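# MinSup Problems with Bi-affine Quasi-equilibrium Constraints and the Worst Rate of Their Regularizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lignola and Morgan proved that the value of a MinSup problem with quasi-equilibrium constraints is the limit of the values of ε-regularized problems. We study how slow this convergence can be when the strategy sets are polytopes in $\mathbb R^m$ and $\mathbb R^n$, the leader's cost is affine, and the lower level is monotone with data affine in each player's variable. The worst error has order $\varepsilon^{1/N}$, where $N$ depends on the type of constraint. For convex quadratic programs on a fixed polytope, $N=\min\{m,n\}+2$. For variational inequalities, $N=n+2$ if $m=1$, and $N^{1/m}$ has exact order $n/m$ if $m\le n$. For quasi-variational inequalities with a fixed constraint matrix and $n\ge5$, $N^{1/m}$ has exact order $n$. We also show that one of the two known existence statements for viscosity solutions holds for these variational inequalities but fails for the quasi-variational ones.

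## 1 Introduction

Let $H\subset\mathbb R^m$ and $K\subset\mathbb R^n$ be nonempty polytopes, possibly of lower dimension, with $m,n\ge1$. For $x\in H$, let $\mathcal Q(x)$ be the set of points $u\in K$ such that

$$u\in S(x,u)\quad\text{and}\quad h(x,u,v)\le0\quad\forall\,v\in S(x,u).$$

The MinSup problem $(MS)$ asks for a minimum point over $H$ of $F(x)=\sup_{u\in\mathcal Q(x)}f(x,u)$. Its value is $\omega=\inf_HF$.

This infimum need not be attained, so Lignola and Morgan [12] enlarge $\mathcal Q(x)$ to

$$\mathcal Q^\varepsilon(x)=\{u\in K:\ d(u,S(x,u))\le\varepsilon,\ \ h(x,u,v)\le\varepsilon\ \ \forall\,v\in S(x,u)\},$$

$$\mathcal T^\varepsilon(x)=\{u\in K:\ d(u,S(x,u))\le\varepsilon,\ \ h(x,u,v)\le\varepsilon\|u-v\|\ \ \forall\,v\in S(x,u)\}.$$

The maps $\mathfrak S^\varepsilon$ and $\mathcal S^\varepsilon$ are the respective versions with strict inequalities, the point $v=u$ being excluded in $\mathcal S^\varepsilon$. Replacing $\mathcal Q$ by $\mathcal Q^\varepsilon,\mathfrak S^\varepsilon,\mathcal T^\varepsilon,\mathcal S^\varepsilon$ gives the values $\omega_\varepsilon,\sigma_\varepsilon,\mu_\varepsilon,\nu_\varepsilon$. In [12] all four are shown to converge to $\omega$, by one argument that covers optimization, equilibrium and quasi-equilibrium constraints alike.

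We ask which rate can be added to that result, and whether it is the same for the three types of constraint. Throughout the paper we assume:

$\mathcal A$) $f$ is affine;

$\mathcal B$) $h(x,u,v)=\langle A(x,u),u-v\rangle$, where $A(x,u)=M(x)u+q(x)$, the maps $M$ and $q$ are affine, and $\langle M(x)y,y\rangle\ge0$ for $x\in H$, $y\in\mathbb R^n$;

$\mathcal C$) $S(x,u)=\{v:Bv\le c(x,u)\}$ is nonempty on $H\times K$, where $c$ is affine in each argument separately and the system includes inequalities defining $K$.

These problems form the class $QV$. Those with $S\equiv K$ form the class $V$. Those in $V$ with $M(x)$ symmetric form the class $O$, in which the follower solves a convex quadratic program.

The *index* $N(m,n)$ of a class is the infimum of the numbers $N$ such that $\omega_\varepsilon-\omega=O(\varepsilon^{1/N})$ for every problem in it. The implied constant may depend on the problem. The index $N'(m,n)$ is defined likewise from $\mu_\varepsilon$. We obtain the following values.

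| Class | Range | Indices |
|---|---|---|
| $O$ | all $m,n$ | $N'=\min\{m,n\}+1,\quad N=\min\{m,n\}+2$ |
| $V$ | $m=1$ | $N'=n+1,\quad N=n+2$ |
| $V$ | $m\le n$ | $\lfloor n/m\rfloor^m\le N'\le N\le(18n/m)^m$ |
| $QV$ | $n\ge5$ | $(n-3)^m\le N'\le N\le5(6n+6)^m$ |

Thus, for $n=2m$, dropping the symmetry of $M(x)$ changes the index from linear to exponential in $m$. With a moving constraint set, five follower variables already give exponential growth.

The convergence results in [11], [12] and, recently, [18] are qualitative; see [5] for a survey. At a fixed $x$, classical error bounds are available [14], [19], and they give the rate $\sqrt\varepsilon$ when $(MS)$ has a solution. The slower rates above therefore come from the lack of solutions that motivates [12]. Sharp regularization exponents are obtained in [20] for simple bilevel problems, whose lower level contains no leader variable.

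The closest negative result we know is that of Beck, Bienstock, Schmidt and Thürauf [2]. Their nonconvex follower, with a chain of quadratic constraints, requires a doubly exponentially small feasibility tolerance. Here, once $x$ is fixed, the operator is affine and monotone and the constraints are linear. General effective Łojasiewicz inequalities [1] depend on degrees and numbers of variables, so they do not distinguish the three classes. Our examples force a cascade $x_{i+1}<x_i^k$, a device familiar from Łojasiewicz exponents [10] and stochastic games [7]. We show that monotone affine constraints can force it, that symmetric ones cannot produce the resulting rates, and that its index is the worst possible up to a factor $C^m$.

## 2 Preliminaries and auxiliary results

Norms are Euclidean unless indicated. The letter $C$ denotes positive constants that depend only on the fixed data. We have

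$$\omega\le\omega_{\varepsilon/2}\le\sigma_\varepsilon\le\omega_\varepsilon,\qquad\omega\le\mu_{\varepsilon/2}\le\nu_\varepsilon\le\mu_\varepsilon\le\omega_{C\varepsilon}.$$

Hence $N'\le N$, and the strict regularizations have the same indices as the others. Appending zero coordinates shows that the indices are nondecreasing in $m$ and $n$.

We first recall Hoffman's bound [8] with its dependence on the minors.

**Proposition 2.1** *Let $[G|g]$ range over a bounded set of matrices of fixed size. Let $P=\{v:Gv\le g\}$, and let $Gu\le g+\rho\mathbf 1$ with $\rho\ge0$.*

*i) If $P\ne\emptyset$ and the nonzero minors of $G$ have modulus at least $\eta$, then $d(u,P)\le C\rho/\eta$.*

*ii) If $P=\emptyset$ and the nonzero minors of $[G|g]$ have modulus at least $\eta$, then $\eta\le C\rho$.*

**Proof**
*i)* Let $w$ be the projection of $u$ on $P$. Then $u-w=G_J^T\lambda$, with $\lambda\ge0$ and $J$ a set of independent rows active at $w$. Cramer's rule gives $\|\lambda\|_1\le C\|u-w\|/\eta$, while $\|u-w\|^2=\langle\lambda,G_Ju-g_J\rangle\le\rho\|\lambda\|_1$.

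*ii)* By the theorems of Farkas and Carathéodory, $(0,-1)$ is a combination of independent rows of $[G|g]$ with coefficients $\lambda\ge0$. So $\|\lambda\|_1\le C/\eta$ and $1=\langle\lambda,Gu-g\rangle\le\rho\|\lambda\|_1$. $\square$

By *i)*, $S$ is Lipschitz for the Hausdorff distance. Brouwer's theorem, applied to the projection of $u-A(x,u)$ on $S(x,u)$, gives $\mathcal Q(x)\ne\emptyset$. The graph of $\mathcal Q$ is closed, so $F$ is upper semicontinuous. By continuity, monotonicity and compactness, every problem in $QV$ satisfies the hypotheses of [12, Propositions 3.1 and 4.2, Corollary 4.2].

For a set $I$ of rows of $B$, write the cone they generate as $\{y:Z_Iy\le0\}$. Let $P_I(x)$ be the set of solutions of

$$Bu\le c(x,u),\qquad B_Iu\ge c_I(x,u),\qquad Z_IA(x,u)\ge0.\tag{1}$$

This system has the form $G_I(x)u\le g_I(x)$ with $G_I,g_I$ affine, and $\mathcal Q(x)=\bigcup_IP_I(x)$.

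**Proposition 2.2** *Let $u\in\mathcal Q^\varepsilon(x)$ and $\rho=\sqrt\varepsilon$, or let $S\equiv K$, $u\in\mathcal T^\varepsilon(x)$ and $\rho=\varepsilon$. Then $G_I(x)u\le g_I(x)+C\rho\mathbf 1$ for some $I$. If the nonzero minors of all the matrices $[G_I(x)|g_I(x)]$ have modulus at least $\eta$, then*

$$d(u,\mathcal Q(x))\le C\rho/\eta.\tag{2}$$

**Proof**
Let $w$ and $\bar u$ be the projections of $u-A(x,u)$ and of $u$ on $S(x,u)$. The vector $y=u-A(x,u)-w$ is normal to $S(x,u)$ at $w$, so

$$\|u-w\|^2-h(x,u,w)=\langle y,u-w\rangle\le\langle y,u-\bar u\rangle\le C\,d(u,S(x,u)).$$

In both cases $\|u-w\|\le C\rho$. Let $I$ be the set of rows active at $w$. Then $Z_Iy\le0$, and $u$ violates (1) by at most $C\rho$. Now (2) follows from Proposition 2.1; when $P_I(x)=\emptyset$ we use that $K$ is bounded. $\square$

In particular, if $(MS)$ has a solution, then $\omega_\varepsilon-\omega=O(\sqrt\varepsilon)$, and in the class $V$ also $\mu_\varepsilon-\omega=O(\varepsilon)$.

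The next result is the Brøndsted–Rockafellar property of monotone operators (see [4]).

**Proposition 2.3** *Let $S\equiv K$, $x\in H$, $u\in K$ and $\lambda>0$. There is $w\in K$ such that $\lambda\|u-w\|^2\le h(x,u,w)$ and $w\in\mathcal T^{\lambda\|u-w\|}(x)$. Consequently, $\mu_\varepsilon-\omega=O(\varepsilon^{1/N})$ implies $\omega_\varepsilon-\omega=O(\varepsilon^{1/(N+1)})$.*

**Proof**
Let $w\in K$ satisfy $\langle A(x,w)+\lambda(w-u),w-v\rangle\le0$ for all $v\in K$. This gives the second property. Taking $v=u$ and using monotonicity gives

$$\lambda\|u-w\|^2\le\langle A(x,w),u-w\rangle\le h(x,u,w).$$

If $u\in\mathcal Q^\varepsilon(x)$ and $\lambda=\eta^2/\varepsilon$, then $\|u-w\|\le\varepsilon/\eta$ and $w\in\mathcal T^\eta(x)$. Hence $\omega_\varepsilon\le\mu_\eta+C\varepsilon/\eta$, and we take $\eta=\varepsilon^{N/(N+1)}$. $\square$

The following two results are used for the class $O$. The first is the polytope version of a decomposition of Blume, Brandenburger and Dekel [3].

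**Proposition 2.4** *Every sequence in $H$ has a subsequence of the form $x^j=\sum_{l=0}^rt_l^jy_l$, where $r\le\dim H$, the points $y_l\in H$ are fixed, $t_l^j>0$, $\sum_lt_l^j=1$ and $t_{l+1}^j/t_l^j\to0$.*

**Proof**
We use induction on $\dim H$ and assume $x^j\to y_0$. If $x^j=y_0$ infinitely often, take $r=0$. Otherwise, let $\hat x^j$ be the last point of $H$ on the ray from $y_0$ through $x^j$. Along a subsequence these points lie in one facet that does not contain $y_0$. So $x^j=(1-s_j)y_0+s_j\hat x^j$ with $0<s_j\to0$. Apply the induction hypothesis to $(\hat x^j)$ in that facet. $\square$

The second is an analogue for quadratic programs of the comparison between weighted and layered least squares [21]. Its proof uses conformal decompositions, as in the proximity results of [6].

**Proposition 2.5** *Let $\psi_l(u)=\frac12\|R_lu\|^2+\langle q_l,u\rangle$ for $0\le l\le r$. Put $K_0=K$, $K_{l+1}=\operatorname{argmin}_{K_l}\psi_l$ and $K_*=K_{r+1}$. Let $\Psi=\sum_lt_l\psi_l$, where $t_l>0$, $t_{l+1}\le\theta t_l$ and $0<\theta\le1$. Then, with $C$ independent of the weights, of $\theta$ and of $\eta\ge0$:*

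*i) if $u\in K$ and $\langle\nabla\Psi(u),u-v\rangle\le\eta\|u-v\|$ for all $v\in K$, then $d(u,K_*)\le C(\theta+\eta/t_r)$;*

*ii) $d(z,\operatorname{argmin}_K\Psi)\le C\theta$ for every $z\in K_*$.*

**Proof**
By strict convexity of the squared norm, $R_lu$ is constant on $K_{l+1}$, and then so is $\langle q_l,u\rangle$. Thus $K_{l+1}$ is the intersection of $K_l$ with the affine subspace on which these quantities take those values.

*i)* Consider the linear forms given by the rows of $B$, the rows of all $R_l$ and the coordinates. Their kernels divide $\mathbb R^n$ into finitely many pointed polyhedral cones. The unit vectors on the extreme rays of these cones form a finite set $\mathcal E$.

Suppose $u\notin K_*$, and let $z\in K_*$ minimize $\|u-z\|_1$. Write $u-z$ as a nonnegative combination of at most $n$ vectors of $\mathcal E$ from one cone. Let $\alpha\xi$, with $\xi\in\mathcal E$, be the largest term, so that $\alpha\ge\|u-z\|/n$.

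For each of the forms $\ell$, the number $\alpha\ell(\xi)$ lies between $0$ and $\ell(u-z)$. It follows that $z+\alpha\xi$ and $u-\alpha\xi$ belong to $K$. It also follows that $z+\alpha\xi$ is closer to $u$ than $z$ in the norm $\|\cdot\|_1$, so it is not in $K_*$. Finally,

$$\langle\nabla\psi_l(u),\xi\rangle\ge b_l+\alpha a_l,\qquad\text{where }a_l=\|R_l\xi\|^2,\quad b_l=\langle\nabla\psi_l(z),\xi\rangle.$$

The pairs $(a_l,b_l)$ range over a finite set, because $R_lz$ does not depend on $z\in K_*$. They are not all zero, since $z+\alpha\xi\notin K_*$. Let $l$ be the first index with $(a_l,b_l)\ne(0,0)$. The earlier functions are constant on $[z,z+\alpha\xi]$, so this segment lies in $K_l$, and therefore $b_l\ge0$. Since $\alpha\le\operatorname{diam}K$, we get $b_l+\alpha a_l\ge\alpha/C$. Taking $v=u-\alpha\xi$ yields

$$\eta\ge\langle\nabla\Psi(u),\xi\rangle\ge t_l(\alpha/C-C\theta).$$

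As $t_l\ge t_r$, this proves *i)*.

*ii)* Let $u$ minimize $\Psi$ on $K$. By *i)*, all $R_l(u-z)$ and $\langle q_l,u-z\rangle$ are $O(\theta)$. The polytope $\{v\in K:R_lv=R_lu,\ \langle q_l,v\rangle=\langle q_l,u\rangle\ \forall l\}$ is nonempty and consists of minimizers. By Proposition 2.1, it is within $C\theta$ of $z$. $\square$

For the other two classes we use the multihomogeneous Bézout theorem [16]. Suppose the unknowns of a square polynomial system are divided into groups of sizes $d_l$, and equation $i$ has degree at most $\delta_{il}$ in group $l$. Then the number of isolated complex solutions is at most the coefficient of $\prod_lX_l^{d_l}$ in $\prod_i\sum_l\delta_{il}X_l$.

The next result turns such a count into a rate. It follows the algebraic degree and deformation arguments of [17] and [9].

**Proposition 2.6** *Let $p_0,\dots,p_r$ be real polynomials on $\mathbb R^d$, let $b^*\in\mathbb R^r$ and $D\ge1$, and put*

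$$W(\eta)=\min\{p_0(z):\ p_j(z)\le\eta b_j^*,\ 1\le j\le r\}.$$

*Suppose that:*

*i) the set $\{z:p_j(z)\le b_j,\ 1\le j\le r\}$ is bounded for every $b$;*

*ii) for each $J\subseteq\{1,\dots,r\}$ with $|J|\le d$, every complex fibre of the following map has at most $D$ isolated points:*

$$\Phi_J(z,\lambda)=\Big(\nabla p_0(z)+\sum_{j\in J}\lambda_j\nabla p_j(z),\ (p_j(z))_{j\in J}\Big).$$

*Then there is a finite set $\Gamma\subset\mathbb C$ such that $d(W(\eta),\Gamma)\le C\eta^{1/D}$ for all small $\eta>0$ at which the program is feasible.*

**Proof**
Let $W(a,b)$ be the minimum of $p_0(z)-\langle a,z\rangle$ under the constraints $p_j(z)\le b_j$. By the semialgebraic Sard theorem, the gradients of the active constraints are independent when $b$ lies outside an algebraic hypersurface. For such $b$, a minimizer satisfies $\Phi_J(z,\lambda)=(a,b_J)$ for some $\lambda$ and some $J$ with $|J|\le d$.

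If $\Phi_J$ is not dominant, its image lies in a hypersurface. If it is dominant, the degree of $\mathbb C(z,\lambda)$ over $\mathbb C(\Phi_J)$ equals the size of a general fibre, which is at most $D$. In that case there is a nonzero polynomial $\Pi_J(a,b,\gamma)$, of degree at most $D$ in $\gamma$, that vanishes whenever $(a,b_J)=\Phi_J(z,\lambda)$ and $\gamma=p_0(z)-\langle a,z\rangle$.

Hence there is a nonzero polynomial $\Theta(a,b)$ with the following property. Where $\Theta\ne0$, no $\Pi_J(a,b,\cdot)$ is identically zero, and $W(a,b)$, if finite, is a root of one of them.

Choose real $a^0$ and $b^0$, with all $b_j^0>0$ and $\Theta(a^0,b^0)\ne0$. Substitute $(a,b)=(\kappa a^0,\eta b^*+\kappa b^0)$. Each $\Pi_J$ becomes a nonzero polynomial in $(\kappa,\eta,\gamma)$. Divide it by the largest possible power of $\kappa$ and set $\kappa=0$. Then divide by the largest possible power of $\eta$. The result $T_J(\eta,\gamma)$ has degree at most $D$ in $\gamma$, and $T_J(0,\cdot)\not\equiv0$.

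Fix a small feasible $\eta>0$. After the substitution, $\Theta$ is nonzero at $\kappa=1$, hence at all small $\kappa>0$. As $\kappa\downarrow0$, the compact feasible sets decrease to the original one, so the minima converge to $W(\eta)$. Thus $T_J(\eta,W(\eta))=0$ for some $J$. Since $W$ is bounded by *i)*, we get $|T_J(0,W(\eta))|\le C\eta$. Take for $\Gamma$ the set of roots of all the $T_J(0,\cdot)$. $\square$

## 3 Rates of convergence of the approximate values

We begin with the lower bounds. Given $k\ge1$ and $s\in[0,1]$, put $a_j=s$ if $k-j$ is even and $a_j=1$ otherwise. Define the $k\times k$ matrix

$$L(s)=\begin{pmatrix}a_1&-a_2&&\\a_2&0&\ddots&\\&\ddots&\ddots&-a_k\\&&a_k&0\end{pmatrix},$$

with $L(s)=(s)$ for $k=1$. Equivalently, $(L(s)y)_j=a_jy_{j-1}-a_{j+1}y_{j+1}$, with the conventions $y_0=y_1$ and $y_{k+1}=0$. This matrix is affine in $s$, and $\langle L(s)y,y\rangle=a_1y_1^2\ge0$. Pencils of monotone matrices are studied in general in [15].

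**Proposition 3.1** *Let $H=[0,1]^m$ and $K=([0,1]^k)^m$. Write $u=(u^1,\dots,u^m)$, put $x_{m+1}=0$, and let $e_k$ be the last basis vector of $\mathbb R^k$. Consider the problem in $V$ given by*

$$A^i(x,u)=L(x_i)u^i-x_{i+1}e_k\quad(1\le i\le m),\qquad f(x,u)=x_1+\sum_{i=1}^mu_k^i.$$

*Then $\omega=0$ and, with $N_0=1+k+\dots+k^m$,*

$$\nu_\varepsilon\ge\varepsilon^{1/N_0},\qquad\sigma_\varepsilon\ge\varepsilon^{1/(N_0+1)}\qquad(0<\varepsilon\le1).$$

*For $k=1$ the problem belongs to $O$.*

**Proof**
Define $z(s)\in[0,1]^k$ by $z_{k-2i}=s^i$ and $z_{k-1-2i}=s^{k-1-i}$ for $i\ge0$. At index $0$ these formulas give $z_0=z_1$. Substitution shows that

$$z_k(s)=1,\qquad L(s)z(s)=s^ke_k.\tag{3}$$

The lower level splits into $m$ blocks. By (3), block $i$ has the solution $\alpha_iz(x_i)$, where $\alpha_i=x_{i+1}/x_i^k$ if $x_{i+1}<x_i^k$, and $\alpha_i=1$ otherwise.

To compute $\omega$, let $0<\delta<1$, $x_1=\delta$ and $x_{i+1}=\delta x_i^k$ for $i<m$. For $s>0$ the matrix $L(s)$ is invertible, since $L(s)y=0$ gives $y_1=0$ and then, row by row, $y=0$.

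For $i<m$, the point $y^*=\delta z(x_i)$ is an interior zero of the operator of block $i$. Let $y$ be any solution of that block. The affine function $v\mapsto\langle L(x_i)(y-y^*),v-y\rangle$ is nonnegative on the cube and, by monotonicity, nonpositive at $y^*$. So it is constant, and $y=y^*$.

Let $y$ solve block $m$. Testing with $v=0$ gives $y_1=0$. If $y_1=\dots=y_j=0$ with $j<k$, then $0\le(L(x_m)y)_j=-a_{j+1}y_{j+1}$, so $y_{j+1}=0$. Hence $F(x)=m\delta$. Since $f\ge0$, we get $\omega=0$.

Now fix any $x\in H$ and $0<\beta<1$. If $x_1\ge\beta$, or if $x_{i+1}\ge\beta x_i^k$ for some $i<m$, then $F(x)\ge\beta$. Otherwise $\beta x_m^k\le\beta^{N_0}$. In that case take exact solutions in the blocks $i<m$, and take $u^m=\beta z(x_m)$. Then $f(x,u)\ge\beta$ and, for all $v\in K$,

$$h(x,u,v)\le\beta x_m^k(\beta-v_k^m)\le\min\{\beta^{N_0}\|u-v\|,\ \beta^{N_0+1}\}.$$

So $\nu_\varepsilon\ge\beta$ whenever $\beta^{N_0}<\varepsilon$, and $\sigma_\varepsilon\ge\beta$ whenever $\beta^{N_0+1}<\varepsilon$. $\square$

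**Remark 3.1** All coefficients in this problem are $0$ or $\pm1$, and the bounds contain no hidden constant. For $m=5$ and $k=2$, that is, with ten follower variables, the tolerance $\varepsilon=10^{-16}$ leaves an error $\sigma_\varepsilon-\omega>0.56$.

**Remark 3.2** The last point $u$ in the proof is an exact solution after $q$ is changed by a constant vector of norm at most $\beta^{N_0}$. Hence the lower bound $\varepsilon^{1/N_0}$ holds for *every* regularization that contains the exact solutions of all such perturbations of norm less than $\varepsilon$.

In Proposition 3.1 each leader variable needs its own block. A moving constraint set allows one block to serve all of them.

**Proposition 3.2** *For all $m\ge1$ and $k\ge2$ there is a problem in $QV$, with $n=k+3$ and a constant skew-symmetric matrix $M$, such that $\omega=0$ and, for all small $\varepsilon>0$,*

$$\min\{\sigma_\varepsilon,\nu_\varepsilon\}\ge(\varepsilon/16)^{1/k^m}.$$

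**Proof**
Let $Y\subset\mathbb R^2$ be the convex hull of the points $p^i=(i,i^2)$, $1\le i\le m$. Put $\ell_i(p)=4(p_2-2ip_1+i^2)$, so that $\ell_i(p^j)=4(i-j)^2$. On $Y$ we have $\ell_i\ge0$, and $\ell_i+\ell_j\ge4$ for $i\ne j$. Thus at most one index satisfies $\ell_i(p)<2$.

Let $H=[0,\frac12]^m$ and $K=Y\times[-1,1]^k\times[0,1]$. Write $u=(p,y,t)$ and $v=(p',y',t')$. With $y_0=-1$ and $x_{m+1}=0$, put

$$\varphi_{ij}=x_iy_{j-1}-\ell_i(p)\quad(1\le j<k),\qquad\varphi_{ik}=x_iy_{k-1}+x_{i+1}-\ell_i(p).$$

Define

$$S(x,u)=\{v\in K:\ y_j'\ge\varphi_{ij}\ \ \forall\,i,j\},\qquad f(x,u)=x_1+t,$$

$$h(x,u,v)=\sum_{j<k}(y_j-y_j')+(1+t)(y_k-y_k')-y_k(t-t').$$

The matrix $M$ is constant and skew-symmetric. Since $\varphi_{ij}\le1-\ell_i(p)$, the set $S(x,u)$ is nonempty and the constraints with $\ell_i(p)\ge2$ are redundant. Put $\varphi_j=\max\{-1,\max_i\varphi_{ij}\}$. Then $u\in\mathcal Q(x)$ exactly when $y_j=\varphi_j$ for all $j$ and $t$ maximizes $t'\mapsto y_kt'$ on $[0,1]$.

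If $x_{i+1}\ge x_i^k$ for some $i\le m$, take $p=p^i$, $y_j=-x_i^j$ for $j<k$, $y_k=x_{i+1}-x_i^k$ and $t=1$. This is a solution, so $F(x)\ge1$.

Suppose instead that

$$x_{i+1}<x_i^k\qquad(1\le i\le m),\tag{4}$$

and let $u\in\mathcal Q(x)$. If all $\ell_i(p)\ge2$, then $y_k=-1$. If $\ell_i(p)<2$, induction gives $y_j\le-x_i^j$ for $j<k$, and then $y_k\le x_{i+1}-x_i^k<0$. In both cases $t=0$, so $F(x)=x_1$. Since (4) allows arbitrarily small $x_1$, we get $\omega=0$.

Let $\varepsilon$ be so small that $\beta=(\varepsilon/16)^{1/k^m}\le\frac14$; then $\varepsilon\le1$. We have $F(x)\ge\beta$ unless (4) holds and $x_1<\beta$. In that remaining case $s=x_m$ satisfies $s\le\frac14$ and $s^k\le\varepsilon/16$. Take

$$p=p^m,\qquad y_j=-(s+\varepsilon/2)s^{j-1}\ \ (1\le j<k),\qquad y_k=0,\qquad t=1.$$

Then $y_1=\varphi_1-\varepsilon/2$, $y_j=\varphi_j$ for $1<j<k$, and $\varphi_k=-(s+\varepsilon/2)s^{k-1}\le y_k$. So $d(u,S(x,u))=\varepsilon/2$ and, for all $v\in S(x,u)$,

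$$h(x,u,v)\le-\frac\varepsilon2+2\Big(s+\frac\varepsilon2\Big)s^{k-1}\le-\frac\varepsilon2+\frac\varepsilon8+\frac\varepsilon4<0.$$

Thus $u\in\mathfrak S^\varepsilon(x)\cap\mathcal S^\varepsilon(x)$ and $f(x,u)\ge1$. $\square$

We turn to the upper bounds, starting with the symmetric case.

**Proposition 3.3** *Every problem in $O$ satisfies $\mu_\varepsilon-\omega=O(\varepsilon^{1/(\min\{m,n\}+1)})$.*

**Proof**
Take a minimizing sequence for $F$ of the form $x^j=\sum_lt_l^jy_l$ given by Proposition 2.4. Put $\psi_l(u)=\frac12\langle M(y_l)u,u\rangle+\langle q(y_l),u\rangle$. Since $M$ and $q$ are affine, $\mathcal Q(x^j)=\operatorname{argmin}_K\sum_lt_l^j\psi_l$. By Proposition 2.5 *ii)*, every point of $K_*$ is a limit of points of $\mathcal Q(x^j)$. As $x^j\to y_0$,

$$f(y_0,z)\le\omega\qquad\forall\,z\in K_*.\tag{5}$$

Delete every index $l\ge1$ with $K_{l+1}=K_l$. This does not change $K_*$. Each remaining index $l\ge1$ lowers the dimension, because $K_{l+1}$ is a proper affine section of $K_l$. After renumbering we therefore have $r\le\min\{m,n\}$.

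For $0<\delta\le1$, let $x_\delta=\sum_{l=0}^r\delta^ly_l\big/\sum_{l=0}^r\delta^l$. Then $\|x_\delta-y_0\|\le C\delta$. By Proposition 2.5 *i)*, every point of $\mathcal T^\varepsilon(x_\delta)$ is within $C(\delta+\varepsilon/\delta^r)$ of $K_*$. With (5), this gives $\mu_\varepsilon\le\omega+C(\delta+\varepsilon/\delta^r)$. Take $\delta=\varepsilon^{1/(r+1)}$. $\square$

For variational inequalities we use Molodtsov's idea of perturbing the follower in the direction of the leader's cost (see [13]).

**Proposition 3.4** *Every problem in $V$ satisfies $\omega_\varepsilon-\omega=O(\varepsilon^{1/(D+1)})$, where $D=2^m\binom{2n+m}{m}$.*

**Proof**
Let $e=\nabla_uf$. Let $W(\eta)$ be the minimum of $f(x,w)$ over all $x\in H$ and all solutions $w$ of the variational inequality on $K$ with operator $A(x,\cdot)-\eta e$. For such a pair and any $u\in\mathcal Q^\varepsilon(x)$, monotonicity gives

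$$\varepsilon\ge\langle A(x,u),u-w\rangle\ge\langle A(x,w),u-w\rangle\ge\eta\langle e,u-w\rangle.$$

Therefore

$$\omega_\varepsilon\le W(\eta)+\varepsilon/\eta,\tag{6}$$

and the case $\varepsilon=0$ gives $\omega\le W(\eta)$. For fixed $x$, the cluster points of the perturbed solutions as $\eta\downarrow0$ lie in $\mathcal Q(x)$. Hence $\limsup W(\eta)\le F(x)$ for every $x$, and $W(\eta)\to\omega$.

By (1), $W$ is the minimum over $I$ of the values of the programs with constraints

$$x\in H,\qquad Bw\le c,\qquad B_Iw\ge c_I,\qquad Z_IA(x,w)\ge\eta Z_Ie,$$

where $K=\{w:Bw\le c\}$. Apply Proposition 2.6 to each, with $z=(x,w)$ and $s=|J|\le m+n$. In the groups $(x,w,\lambda)$, the map $\Phi_J$ has $m$ components of degrees at most $(0,1,1)$, then $n$ of degrees at most $(1,0,1)$, and $s$ of degrees at most $(1,1,0)$. The Bézout number is the coefficient of $X_1^mX_2^nX_3^s$ in

$$(X_2+X_3)^m(X_1+X_3)^n(X_1+X_2)^s.$$

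Choosing the $m$ factors that supply $X_1$ shows that it is at most $2^m\binom{n+s}m\le D$.

So $W(\eta)$ is within $C\eta^{1/D}$ of a finite set. Since it converges to $\omega$, we get $W(\eta)-\omega\le C\eta^{1/D}$. Take $\eta=\varepsilon^{D/(D+1)}$ in (6). $\square$

**Proposition 3.5**

*i) Every problem in $QV$ satisfies $\omega_\varepsilon-\omega=O(\varepsilon^{1/(2D+2)})$, where $D=2(6n+6)^m$.*

*ii) Every problem in $V$ with $m=1$ satisfies $\mu_\varepsilon-\omega=O(\varepsilon^{1/(n+1)})$.*

**Proof**
Let $\mathcal M$ be the set of minors of the matrices $[G_I(x)|g_I(x)]$ that do not vanish identically on $H$. They are polynomials of degree at most $n+1$, and of degree at most $n$ if they are minors of $G_I$. The points where none of them vanishes are dense in $H$, and $F$ is upper semicontinuous. So there is a minimizing sequence $x^j\to\bar x$ along which each member of $\mathcal M$ has a constant nonzero sign. Let $\Omega$ be the set of points of $H$ with these signs.

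Consider one system $Gu\le g$ as in (1), a set $J$ of $n$ rows with $G_J$ invertible, and another row $i$. Then

$$\det\begin{pmatrix}G_J&g_J\\G_i&g_i\end{pmatrix}=\det G_J\cdot(g_i-G_iG_J^{-1}g_J).$$

So the bases that give vertices of $P_I(x)$ are the same for all $x\in\Omega$. Since $f$ is affine, Cramer's rule yields a finite family of polynomials $\pi_l,\Delta_l$ of degree at most $n+1$ such that

$$F(x)=\max_l\frac{\pi_l(x)}{\Delta_l(x)},\qquad\Delta_l(x)>0\qquad(x\in\Omega).\tag{7}$$

On $\Omega$, each quotient is a value of $f$ on $H\times K$.

*i)* Let $W(\eta)$ be the minimum of $F$ over the points of $\Omega$ at which all members of $\mathcal M$ have modulus at least $\eta$. Each $x^j$ is admissible for small $\eta$, so $W(\eta)\to\omega$. By (7), $W(\eta)$ is the minimum of $\gamma$ under the constraints

$$x\in H,\qquad|\gamma|\le\max_{H\times K}|f|,\qquad\pi_l(x)\le\gamma\Delta_l(x),\qquad\pm\Delta(x)\ge\eta\ \ (\Delta\in\mathcal M),$$

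with the signs that define $\Omega$.

Apply Proposition 2.6 with $z=(x,\gamma)$ and $s=|J|\le m+1$. All components of $\Phi_J$ have degrees at most $(n+1,1,1)$ in $(x,\gamma,\lambda)$. The Bézout number is

$$\frac{(m+1+s)!}{m!\,s!}(n+1)^m\le\frac{(2m+2)!}{m!\,(m+1)!}(n+1)^m\le D.$$

The last inequality holds because the factorial quotient equals $12$ at $m=1$ and grows by a factor at most $5$ at each step. Thus $W(\eta)-\omega\le C\eta^{1/D}$. Using (2) at a point that attains $W(\eta)$, we obtain

$$\omega_\varepsilon\le\omega+C\eta^{1/D}+C\sqrt\varepsilon/\eta.$$

Take $\eta=\varepsilon^{D/(2D+2)}$.

*ii)* If $(MS)$ has a solution, (2) suffices. Otherwise $x^j\ne\bar x$ for large $j$, and by symmetry we may assume $x^j>\bar x$. Then $\bar x+\delta\in\Omega$ for all small $\delta>0$. The quotients in (7) are bounded there, so they have no pole at $\bar x$. Hence $F(\bar x+\delta)\le\omega+C\delta$.

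At $\bar x+\delta$, the nonzero minors of $G_I$ have modulus at least $\delta^n/C$, and those of $[G_I|g_I]$ at least $\delta^{n+1}/C$. Put $\delta=C_0\varepsilon^{1/(n+1)}$. Let $u\in\mathcal T^\varepsilon(\bar x+\delta)$, and let $I$ be given by Proposition 2.2. If $C_0$ is large enough, Proposition 2.1 *ii)* shows that $P_I(\bar x+\delta)\ne\emptyset$. Part *i)* of that proposition gives $d(u,\mathcal Q(\bar x+\delta))\le C\varepsilon/\delta^n\le C\delta$. So $\mu_\varepsilon\le\omega+C\delta$. $\square$

**Corollary 3.1** *Under assumptions $\mathcal A$)–$\mathcal C$), the indices satisfy the relations in the table of the Introduction.*

**Proof**
For $O$, use Proposition 3.1 with $k=1$ and $\min\{m,n\}$ blocks, together with Propositions 3.3 and 2.3. For $V$ with $m=1$, use Proposition 3.1 with $k=n$, together with Propositions 3.5 *ii)* and 2.3.

For $V$ with $m\le n$, take $k=\lfloor n/m\rfloor$ in Proposition 3.1. The upper bound follows from Proposition 3.4, since

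$$2^m\binom{3n}m+1\le(6\mathrm en/m)^m+1\le(18n/m)^m.$$

For $QV$, use Propositions 3.2 and 3.5 *i)*. $\square$

**Remark 3.3** In the class $O$ one may prefer $h(x,u,v)=\phi(x,u)-\phi(x,v)$, where $\nabla_u\phi=A$, so that $\mathcal Q^\varepsilon$ is the usual set of ε-minimizers. The indices do not change. By convexity, $\mathcal T^\varepsilon$ stays the same and $\mathcal Q^\varepsilon$ can only grow. Proposition 2.3 still holds, because $\langle A(x,w),u-w\rangle\le\phi(x,u)-\phi(x,w)$.

**Remark 3.4** A problem in $V$ depends on $x$ only through $(M(x),q(x),f(x,0))\in\mathbb R^{n^2+n+1}$. For fixed $n$, the index of $V$ is therefore bounded in $m$. The index of $QV$ is at least $2^m$ already for $n=5$.

## 4 Viscosity solutions

Following [12], a family $\mathfrak D=\{\mathfrak D^\varepsilon\}$ is an *inner regularization* if each $\mathfrak D^\varepsilon$ is lower semicontinuous and $\limsup_j\mathfrak D^{\varepsilon_j}(x^j)\subseteq\mathcal Q(x)$ whenever $x^j\to x$ and $\varepsilon_j\downarrow0$. A *$\mathfrak D$-viscosity solution* is a limit point of exact solutions of the regularized MinSup problems, along a sequence $\varepsilon_j\downarrow0$ for which the values tend to $\omega$.

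By [12, Corollary 4.2], $\mathfrak S$-viscosity solutions exist throughout $QV$. The family $\mathcal S$ has the better index in the first two rows of our table, and the same corollary asserts existence for it. That assertion needs a restriction.

**Example 4.1** Let $H=K=[0,1]$, $h(x,u,v)=u-v$, $S(x,u)=\{v\in K:v\ge u-x\}$ and $f(x,u)=x+u$. This problem belongs to $QV$.

Let $0<\varepsilon<1$. If $x>0$ and $u>0$, the point $v=\max\{0,u-x\}$ belongs to $S(x,u)$ and gives $h(x,u,v)=|u-v|>\varepsilon|u-v|$. Hence

$$\mathcal S^\varepsilon(0)=\mathcal Q(0)=[0,1],\qquad\mathcal S^\varepsilon(x)=\mathcal Q(x)=\{0\}\quad(x>0).$$

So $\mathcal S^\varepsilon$ is not lower semicontinuous. The regularized objective equals $1$ at $0$ and $x$ elsewhere, and it has no minimum. No $\mathcal S$-viscosity solution exists.

This contradicts the statements about $\mathcal S$ in Proposition 4.2 and Corollaries 4.1 and 4.2 of the working paper [12]. In the proof given there, the test points $v_{n_k}\ne u_{n_k}$ may converge to $u$, where no strict inequality is available. The statements about $\mathfrak S$ are not affected.

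For a fixed constraint set, a different argument recovers the conclusion.

**Proposition 4.1** *For every problem in $V$, the family $\mathcal S$ is an inner regularization and an $\mathcal S$-viscosity solution exists.*

**Proof**
Let $u\in\mathcal S^\varepsilon(x)$ and $\lambda>0$, and take $w$ from Proposition 2.3. Either $w=u$, or $\lambda\|u-w\|^2\le h(x,u,w)<\varepsilon\|u-w\|$. In both cases $\eta=\lambda\|u-w\|<\varepsilon$.

Since $w\in\mathcal T^\eta(x)$ and $A$ is continuous, $w\in\mathcal S^\varepsilon(x')$ for all $x'$ near $x$. As $\|u-w\|<\varepsilon/\lambda$ and $\lambda$ is arbitrary, $\mathcal S^\varepsilon$ is lower semicontinuous. The condition on upper limits follows from the continuity of $h$.

The regularized objective is then lower semicontinuous on the compact set $H$, so it has a minimum point. These points have a limit point as $\varepsilon\downarrow0$, and $\nu_\varepsilon\to\omega$ by Proposition 3.4. $\square$

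Finally, the slow convergence affects the leader's decisions as well as the values.

**Proposition 4.2** *In the problem of Proposition 3.1, the origin is the only $\mathfrak S$-viscosity solution and the only $\mathcal S$-viscosity solution. For small $\varepsilon$, every solution $x_\varepsilon$ of either regularized problem satisfies $\|x_\varepsilon\|\ge\varepsilon^{1/k^m}$.*

**Proof**
Let $\varepsilon$ be so small that the regularized value is less than $1$, and write $x=x_\varepsilon$. In the proof of Proposition 3.1 we must have $\alpha_i<1$, so $x_{i+1}<x_i^k$ for all $i$. Thus every coordinate is at most $x_1$, and $x_1$ is at most the regularized value. Hence $x_\varepsilon\to0$.

If $x_m^k<\varepsilon$, take $u^m=z(x_m)$ and exact solutions in the other blocks. By (3), this point lies in $\mathfrak S^\varepsilon(x)\cap\mathcal S^\varepsilon(x)$, and it has $f\ge1$, a contradiction. So $\varepsilon\le x_m^k\le x_1^{k^m}$. $\square$

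## 5 Conclusions

Even for bi-affine monotone data on polytopes, the convergence theorem of [12] admits no Hölder exponent independent of the dimensions. Its best quantitative form also separates optimization, variational and quasi-variational constraints. We found the exact exponent for convex quadratic followers on a fixed polytope and for variational inequalities with one leader variable. For variational inequalities with $2\le m\le n$, and for quasi-variational inequalities with $n\ge5$, we determined the index only up to a factor $C^m$, with $C$ absolute. Its exact value in those cases remains open, as does its order for variational inequalities with $m>n$.
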